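\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{latexsym}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newenvironment{proof}{\noindent{\sc Proof:}}{\nobreak\hfill\nobreak$\Box$\par\medskip}

\newcommand{\OPT}{\ensuremath{{\rm OPT}}}
\newcommand{\lo}{{\rm lo}}
\newcommand{\hi}{{\rm hi}}
\newcommand{\room}{{\rm room}}

\title{Online $D$-Dimensional Vector Packing with Linear Advice\\
Has Competitive Ratio $D/4+O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute additive constant, the best competitive ratio
for online vector packing with linear advice in every fixed dimension~$D$. We
give a strategy with ratio $D/4+O(1)$ that reads $O(D^2\log^2D)$ advice bits per
vector. For $D\geq6$, we prove that every ratio below $\lfloor D/2\rfloor/2$
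requires $\Omega(n\log n)$ bits on sequences of $n$ vectors. Up to a factor
depending on $D$ and the ratio, this is as much advice as an optimal packing
requires. We also give a deterministic strategy without advice whose ratio is
$D/2+O(\sqrt{D})$. This halves the leading term of the ratio $D+7/10$ of
{\sc FirstFit}, and it shows that a previously asserted lower bound of $D$ is
false for large~$D$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In online vector packing, vectors from $[0,1]^D$ arrive one at a time. Each must
immediately be assigned to a bin with capacity one in every coordinate, and the
aim is to use few bins. Garey~{\em et~al}.~\cite{GGJY} proved in 1976 that
{\sc FirstFit} has asymptotic competitive ratio $D+7/10$. To our knowledge, no
strategy with a better ratio for general $D$ has been published since.
Azar~{\em et~al}.~\cite{ACKS} obtained an almost linear lower bound on the
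absolute ratio from online graph coloring. Bansal and Cohen~\cite{BC} and
Balogh~{\em et~al}.~\cite{BCEL} proved such bounds for the asymptotic ratio, the
strongest being $\Omega(D/\log^2D)$. Nilsson and Vujovic~\cite{NV} point out
that a lower bound of $D$ is asserted in~\cite{ACFR} without proof. Short vectors
are easier to pack. If all entries are at most $1/B$, for an integer $B\geq2$,
then ratio $D^{1/(B-1)}$ is attainable up to logarithmic factors~\cite{ACKS},
and entries below a suitable multiple of $1/\log D$ allow a constant
ratio~\cite{ACFR}.

Advice complexity~\cite{BKKKM} measures how much information about the future a
strategy needs in order to do better. In one dimension, a constant number of bits
gives ratio $1.47012+\epsilon$~\cite{ADKRR}, ratios close to one need a linear
number of bits~\cite{BKLL}, and a linear number suffices for ratio
$1+\epsilon$~\cite{RRS}. Grouping the vectors by their largest coordinate, as
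in~\cite{FL}, turns the last result into a $(D+\epsilon)$-competitive strategy
with linear advice. For $D=2$, Nilsson and Vujovic~\cite{NV} reach ratio $5/2$
with logarithmic advice. They ask how the competitive ratio of vector packing
depends on the amount of advice, and in particular for lower bounds on the advice
that a given ratio requires.

\subsection{Our Results}

We study this question in every fixed dimension. Our main result locates, up to
an absolute additive constant, the ratio at which the necessary advice drops from
$\Theta(n\log n)$ to $O(n)$ bits.

In Section~\ref{sec:lower}, we prove for $D\geq6$ that every ratio below
$\lfloor D/2\rfloor/2$ requires $\Omega(n\log n)$ bits. We represent the
axis-parallel lines of a grid by vectors that fit in one bin exactly when the
lines have a common point. A random set of lines can be packed with about $D/2$
lines per bin, but an online strategy rarely gets a third line into a bin.

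In Section~\ref{sec:noadvice}, we give a deterministic strategy without advice
that has ratio $(D+1)/2+196\sqrt{D}$. This is less than $D$ for $D\geq160\,000$,
so the lower bound of $D$ does not hold in general. One part of the strategy has
ratio $O(\sqrt{D})$ on vectors with entries at most $1/2$. For the absolute
ratio, this matches the $\Omega(\sqrt{D})$ lower bound of
Li~{\em et~al}.~\cite{LPZ}, who also show that {\sc FirstFit} has ratio
$\Theta(D)$ on such vectors.

In Section~\ref{sec:linear}, we match the lower bound by a strategy with ratio
$D/4+O(1)$ and $O(D^2\log^2D)$ advice bits per vector. The difficulty is that a
vector can leave arbitrarily little room in a coordinate, so the input cannot be
rounded to a fixed grid. We show that vectors with exactly one entry above $1/2$
can be repacked into a bounded number of families of bins, each sorted in all the
relevant coordinates at once. Two bits per vector then identify the bin within its
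family. Vectors with two or more such entries are packed in pairs. An optimal bin
holds at most $D/2$ of them, which explains the term~$D/4$.

Section~\ref{sec:combined} puts the bounds together. We have not optimized the
constants, and the upper bounds improve on earlier work only for large~$D$.

\section{Preliminaries}\label{sec:prel}

The dimension $D\geq2$ is fixed, and $\log$ denotes the binary logarithm. The
input is a sequence $\sigma$ of vectors from $[0,1]^D$, where equal vectors at
different places in $\sigma$ count as different items. The {\em load\/} of a set
$X$ of vectors in coordinate $k$ is $\sum_{v\in X}v_k$. The set is
{\em feasible\/} if no load exceeds one, and a {\em packing\/} partitions the
input into feasible sets, called bins. We write $A(\sigma)$ for the packing made
by a strategy $A$, and $\OPT(\sigma)$ for a packing with the fewest bins. The
strategy is {\em $R$-competitive\/} if
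$$|A(\sigma)|\leq R\,|\OPT(\sigma)|+c$$
for all $\sigma$, where $c$ may depend on $D$ but not on $\sigma$. It is
{\em strictly\/} $R$-competitive if $c=0$. Our lower bound allows any $c$, and
our upper bounds are strict.

We use the tape model of advice~\cite{BKKKM}. An oracle of unlimited power sees
all of $\sigma$ and prepares an infinite bit string, from which the strategy reads
whenever it wishes. The {\em advice complexity\/} at $n$ is the largest number of
bits read on a sequence of at most $n$ vectors. The advice is {\em linear\/} if
this number is $O(n)$ for fixed~$D$. Strategies are deterministic unless we say
otherwise, and they see the entries of each arriving vector exactly.

A coordinate $k$ is {\em heavy\/} for $v$ if $v_k>1/2$. In a feasible set, each
coordinate is heavy for at most one vector. Let $\tau_0=1/(6\log(4D))$. We
distinguish four groups of vectors:
\begin{description}
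\item Tiny: $\|v\|_\infty\leq\tau_0$.
\item Small: $\tau_0<\|v\|_\infty\leq1/2$.
\item Large: exactly one coordinate is heavy for $v$.
\item Huge: at least two coordinates are heavy for $v$.
\end{description}
Finally, $H(r)=1+1/2+\cdots+1/r$ is the harmonic number, with $H(0)=0$.

\section{A Lower Bound for Strategies with Advice}\label{sec:lower}

Throughout this section, $D\geq6$ and $m=\lfloor D/2\rfloor$.

\subsection{Representing Lines by Vectors}

Let $q\geq2$ be an integer and consider the grid $\{0,\ldots,q-1\}^m$. We call the
$m$ indices of a grid point {\em positions}, to keep them apart from the $D$
coordinates of a vector. A {\em line of direction $a$\/} consists of the $q$ points
that have prescribed values in all positions other than~$a$. There are $mq^{m-1}$
lines.

For a position $k$, read the other entries of a point $x$ in cyclic order, starting
after $k$, as the digits of an integer in base~$q$:
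\begin{align}
W_k(x)=\sum_{t=1}^{m-1}x_{k+t}\,q^{m-1-t},
\end{align}
where positions are taken modulo $m$. Thus $0\leq W_k(x)\leq Q-1$, where
$Q=q^{m-1}$. Let $\lo_k(\ell)$ and $\hi_k(\ell)$ be the minimum and maximum of
$W_k$ on a line $\ell$. They coincide if $\ell$ has direction~$k$. For
$1\leq k\leq m$, put
\begin{align}
e_{2k-1}(\ell)=m^{\lo_k(\ell)-Q-1},\qquad e_{2k}(\ell)=m^{-\hi_k(\ell)-2}.
\end{align}
All these numbers are at most $m^{-2}$. A line $\ell$ of direction $a$ is
represented by the vector with entries
\begin{align}
v(\ell)_j=
\begin{cases}
1-(m-1)\,e_j(\ell) & \mbox{if $j\in\{2a-1,2a\}$,}\\
e_j(\ell) & \mbox{for all other $j\leq2m$.}
\end{cases}
\end{align}
If $D$ is odd, the last entry is zero. The coordinates $2a-1$ and $2a$ are heavy
for $v(\ell)$, so this vector is huge. Almost full coordinates were used to encode
conflicts in~\cite{ACKS,CK}, and geometrically separated entries were used
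in~\cite{BCEL}. Here the cyclic order of the digits lets two coordinates per
direction encode all intersections between lines.

\begin{lemma}\label{lem:lines}
The vectors of a nonempty set of distinct lines form a feasible set if and only if
the lines have a common point.
\end{lemma}
\begin{proof}
Suppose that all the lines contain $x$. Then there is at most one of each direction.
Let $j\in\{2k-1,2k\}$. If none of the lines has direction $k$, the load in
coordinate $j$ is at most $m\cdot m^{-2}\leq1$. Otherwise, let $\ell$ be the line
of direction~$k$. Every other line $\ell'$ of the set satisfies
\begin{align}\label{eqn:between}
\lo_k(\ell')\leq\lo_k(\ell)=\hi_k(\ell)\leq\hi_k(\ell'),
\end{align}
since the middle value is $W_k(x)$. Hence $e_j(\ell')\leq e_j(\ell)$. There are at
most $m-1$ such lines $\ell'$, so the load is at most one.

Conversely, suppose that the vectors form a feasible set. Lines of the same
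direction share a heavy coordinate, so the directions are distinct. Take two of the
lines, $\ell$ of direction $k$ and $\ell'$ of direction $a$. For
$j\in\{2k-1,2k\}$, feasibility gives $e_j(\ell')\leq(m-1)e_j(\ell)$. Both
$e_j(\ell')$ and $e_j(\ell)$ are integer powers of $m$, so
$e_j(\ell')\leq e_j(\ell)$. This proves~(\ref{eqn:between}).

The integers $\lo_k(\ell')$ and $\hi_k(\ell')$ differ only in the digit of
position $a$. They therefore share the leading digits, those of positions
$k+1,\ldots,a-1$ in cyclic order, and every integer between them has the same
leading digits. So $\ell$ and $\ell'$ prescribe the same values in these positions.
Exchanging the two lines gives the same conclusion for positions $a+1,\ldots,k-1$.
Thus any two lines of the set agree in every position that both prescribe, and all
the prescribed values together define a common point.
\end{proof}

\subsection{A Random Sequence}

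Let $p=q^{-1/m}$. We go through all lines in a fixed order and {\em release\/}
each one independently with probability~$p$. The sequence $\sigma$ consists of the
vectors of the released lines. Its expected length is $\mu=mpq^{m-1}$.

To bound the optimum, we use the following case of Pippenger's extension of a theorem
of Frankl and R\"odl~\cite{FR}; see~\cite[Theorem~4.7.1]{AS}.
\begin{quote}
For every integer $m\geq2$ and every $\eta>0$, there are $\gamma\in(0,1)$ and
$\Delta_0$ with the following property. Let an $m$-uniform hypergraph have $\nu$
vertices, where $\nu\geq\Delta\geq\Delta_0$. If every degree lies between
$(1-\gamma)\Delta$ and $(1+\gamma)\Delta$, and any two distinct vertices lie in
fewer than $\gamma\Delta$ common edges, then at most $(1+\eta)\nu/m$ edges suffice
to cover the vertices.
\end{quote}

\begin{lemma}\label{lem:opt}
For every fixed $\eta>0$, with probability tending to one as $q\to\infty$,
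$$\mu/2\leq|\sigma|\leq2\mu\qquad\mbox{and}\qquad
|\OPT(\sigma)|\leq(1+\eta)|\sigma|/m.$$
\end{lemma}
\begin{proof}
The bounds on $|\sigma|$ follow from the Chernoff bound. Form a hypergraph whose
vertices are the released lines. Whenever all $m$ lines through a point are
released, they form an edge. Two vertices lie in at most one common edge.

Fix a line $\ell$ and condition on its release. Each of its $q$ points lies on
$m-1$ further lines, and these $q(m-1)$ lines are distinct. The degree of $\ell$ is
therefore binomial with $q$ trials and success probability $p^{m-1}$. Its mean is
$\Delta=q^{1/m}$. By the Chernoff bound and a union bound, the probability that some
degree differs from $\Delta$ by more than $\gamma\Delta$ is at most
$2mq^{m-1}\exp(-\gamma^2\Delta/3)$, which tends to zero.

For large $q$ we also have $\mu/2\geq\Delta\geq\Delta_0$ and $\gamma\Delta>1$.
Pippenger's theorem then covers the released lines by at most $(1+\eta)|\sigma|/m$
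edges. Every edge is feasible by Lemma~\ref{lem:lines}, so assigning each line to
one edge that covers it gives the required packing.
\end{proof}

\begin{lemma}\label{lem:triples}
Fix $\eta>0$ and a strategy without advice. Let $T$ be the number of its bins that
receive at least three vectors of $\sigma$. Then
$$\Pr\big[\,|\sigma|\leq2\mu\mbox{ and }T\geq\eta\mu\,\big]\leq2^{m\mu}p^{\eta\mu}.$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lines}, a bin with two vectors determines a grid point, namely
the intersection of their lines, and it can only accept further lines through this
point. Call a line {\em critical\/} if, when its turn comes, it passes through the
point of a bin that holds exactly two vectors. The third vector of a bin always
comes from a critical line, so at least $T$ critical lines are released.

At most $|\sigma|/2$ bins ever hold two vectors, and each of them makes at most $m$
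lines critical. Hence there are at most $m\mu$ critical lines when
$|\sigma|\leq2\mu$.

Whether a line is critical is determined before its coin is tossed. The coins of the
successive critical lines, continued by fresh coins after the last one, are therefore
independent, each with success probability~$p$. The event in the lemma requires at
least $\eta\mu$ successes among the first $\lfloor m\mu\rfloor$ of them. A union
bound over the subsets of these coins completes the proof.
\end{proof}

This probability is small enough to allow a union bound over all advice strings.

\begin{theorem}\label{thm:lower}
Let $D\geq6$ and $1\leq R<\lfloor D/2\rfloor/2$. There is $\beta>0$, depending only
on $D$ and $R$, such that every $R$-competitive strategy has advice complexity at
least $\beta n\log n$ for all sufficiently large~$n$. This holds even if all input
vectors are huge.
\end{theorem}
\begin{proof}
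Let $A$ be $R$-competitive. Since $R<m/2$, we can fix $\eta>0$ such that
$$\delta=\frac{1-2m\eta}{2}-\frac{R(1+\eta)}{m}>0.$$
Put $b=\lfloor\eta\mu\log q/(2m)\rfloor$. We claim that, for every sufficiently
large $q$, the strategy reads more than $b$ bits on some sequence of at most $2\mu$
huge vectors.

Suppose that it does not. For $s\in\{0,1\}^b$, let $A_s$ be the strategy without
advice that runs $A$ with $s$ on the tape. If $A$ reads beyond $s$ or fails to make
a legal move, then $A_s$ opens a new bin for every vector from then on. Whenever
$|\sigma|\leq2\mu$, the packing $A(\sigma)$ is one of the packings $A_s(\sigma)$.
By Lemma~\ref{lem:triples}, the probability that $|\sigma|\leq2\mu$ and some $A_s$
has $T\geq\eta\mu$ is at most
\begin{align}\label{eqn:union}
2^b\,2^{m\mu}q^{-\eta\mu/m}\leq\big(2^mq^{-\eta/(2m)}\big)^{\mu},
\end{align}
which tends to zero. For large $q$, some sequence $\sigma$ therefore satisfies the
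bounds of Lemma~\ref{lem:opt} and has $T<\eta\mu\leq2\eta|\sigma|$ in the packing
$A(\sigma)$. No bin holds more than $m$ vectors, so $|\sigma|\leq2|A(\sigma)|+mT$.
Consequently,
$$|A(\sigma)|-R\,|\OPT(\sigma)|\geq\delta|\sigma|\geq\delta\mu/2.$$
For large $q$, this exceeds the additive constant of $A$. The contradiction proves
the claim.

Given a large $n$, take the largest $q$ for which $2\mu\leq n$. The ratio between the
values of $\mu$ at $q+1$ and at $q$ tends to one, so $n\leq4\mu\leq q^m$. By the claim,
the advice complexity at $n$ is at least
$$\frac{\eta\mu\log q}{2m}\geq\frac{\eta}{8m^2}\,n\log n.$$
\end{proof}

The theorem also applies to the expected cost of a randomized strategy, provided that
the bound on its advice holds for every outcome of its random bits. Indeed,
(\ref{eqn:union}) is valid for each fixed outcome. By averaging, some sequence
satisfying Lemma~\ref{lem:opt} has $T<\eta\mu$ with probability $1-o(1)$ over the
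random bits, which gives the same contradiction.

\section{A Strategy without Advice}\label{sec:noadvice}

Our strategy $A_0$ keeps the vectors that have a heavy coordinate apart from those
that have none. We describe its two parts in turn. Both are used again in
Section~\ref{sec:linear}.

\subsection{Vectors with a Heavy Coordinate}

The strategy {\sc Pair} puts the current vector into a bin that holds exactly one
vector, if it fits in some such bin. Otherwise it opens a new bin. This is the usual
greedy matching rule.

\begin{lemma}\label{lem:pair}
On a subsequence $\sigma'$ of $\sigma$, {\sc Pair} uses at most
$\big(|\sigma'|+|\OPT(\sigma)|\big)/2$ bins.
\end{lemma}
\begin{proof}
Suppose that $s$ vectors are alone in their bins at the end. For any two of them, the
later one did not fit with the earlier one. They lie in different bins of
$\OPT(\sigma)$, so $s\leq|\OPT(\sigma)|$. The number of bins used is
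$s+(|\sigma'|-s)/2$.
\end{proof}

\subsection{Vectors without a Heavy Coordinate}

We need a load balancing rule that tolerates forbidden bins. Its proof uses an
exponential pessimistic estimator~\cite{Rag}. Exponential potentials are a standard
tool for online vector problems; see~\cite{ACKS,IKKP}.

\begin{lemma}\label{lem:spread}
Let $0<\tau\leq1/6$ and $G>0$, and take $N\geq12G(4D)^{6\tau}$ empty bins. Suppose
that vectors from $[0,\tau]^D$ arrive online, with total load at most $G$ in every
coordinate. Each vector comes with a set of at most $N/4$ forbidden bins, which may
depend on the earlier assignments. Then a deterministic online rule assigns every
vector to a bin that is not forbidden and keeps all loads at most~$1/2$.
\end{lemma}
\begin{proof}
Let $\lambda=6\ln(4D)$. Write $y_k(B)$ for the current load of bin $B$ in coordinate
$k$, and let $Y_k=\sum_By_k(B)\leq G$. Define
$$\Phi=\sum_B\sum_{k=1}^D\exp\Big(\lambda y_k(B)-\frac{\lambda Y_k}{6G}\Big).$$
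Call a bin {\em available\/} if it is not forbidden and all its loads are at most
$1/3$. The rule chooses an available bin that minimizes the new value of~$\Phi$.
Loads then stay at most $1/3+\tau\leq1/2$. We show by induction that an available
bin exists and that $\Phi$ never exceeds its initial value~$ND$.

A bin with a load above $1/3$ contributes more than $\exp(\lambda/3-\lambda/6)=4D$
to $\Phi$. There are thus at most $N/4$ such bins, and at least $N/2$ bins are
available. Suppose that the current vector $w$ were put into a uniformly random
available bin. Each bin would be chosen with probability at most $2/N$. Since
$e^z-1\leq ze^z$ for $z\geq0$, the term for $B$ and $k$ would be multiplied, in
expectation, by at most
$$\Big(1+\frac{2}{N}\big(e^{\lambda w_k}-1\big)\Big)e^{-\lambda w_k/(6G)}
\leq\exp\Big(\lambda w_k\Big(\frac{2e^{\lambda\tau}}{N}-\frac{1}{6G}\Big)\Big)\leq1.$$
The last step uses $e^{\lambda\tau}=(4D)^{6\tau}$. Hence some available bin does not
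increase~$\Phi$.
\end{proof}

A constant ratio for sufficiently short vectors is already known~\cite{ACFR}. We
include part~(a) of the next lemma because it comes from the same proof. Part~(b)
combines load balancing with a count of conflicts like the one used for $0/1$ vectors
in~\cite{ACKS}.

\begin{lemma}\label{lem:light}
There are deterministic strategies without advice that are
\begin{description}
\item[\rm(a)] strictly $96$-competitive on sequences of tiny vectors, and
\item[\rm(b)] strictly $196\sqrt{D}$-competitive on sequences of vectors from
$[0,1/2]^D$.
\end{description}
\end{lemma}
\begin{proof}
Both strategies work in stages and use fresh bins in each stage. A vector belongs to
stage $G$ if $G$ is the smallest of $1,2,4,\ldots$ that bounds all loads of the input
up to and including this vector. The vectors of stage $G$ thus have total load at most
$G$ in every coordinate. For a nonempty input, the last stage has
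$G\leq2|\OPT(\sigma)|$, so the values of $G$ sum to at most $4|\OPT(\sigma)|$.

For~(a), apply Lemma~\ref{lem:spread} in stage $G$ with $\tau=\tau_0$. Since
$(4D)^{6\tau_0}=2$, it suffices to take $N=24G$ bins.

For~(b), say that a vector $v$ {\em marks\/} coordinate $k$ if $v_k>1/12$. In stage
$G$, each coordinate is marked by at most $12G$ vectors. A vector that marks more
than $\sqrt{D}/2$ coordinates gets a bin of its own. The stage has at most
$12GD/(\sqrt{D}/2)=24G\sqrt{D}$ such vectors.

The other vectors of the stage share $N=G\lceil24\sqrt{D}\rceil$ bins. When $v$
arrives, we forbid each of these bins in which some vector marks a coordinate that
$v$ also marks. This forbids at most $12G\cdot\sqrt{D}/2\leq N/4$ bins. We replace
the marked entries of $v$ by zero and let the rule of Lemma~\ref{lem:spread}, with
$\tau=1/12$, choose the bin. The lemma applies because $12G(4D)^{1/2}\leq N$.

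In each bin and coordinate, the unmarked entries sum to at most $1/2$. There is at
most one marked entry, and it is at most $1/2$, so the bin is feasible. Stage $G$ uses
at most $49G\sqrt{D}$ bins, and summing over the stages proves~(b).
\end{proof}

The strategy $A_0$ serves the large and huge vectors by one run of {\sc Pair}. It
serves the tiny and small vectors in separate bins, using Lemma~\ref{lem:light}(b).

\begin{theorem}\label{thm:noadvice}
The deterministic strategy $A_0$ uses no advice and satisfies
$$|A_0(\sigma)|\leq\Big(\frac{D+1}{2}+196\sqrt{D}\Big)|\OPT(\sigma)|$$
for every sequence $\sigma$. If $\sigma$ contains no large vector, the term $(D+1)/2$
can be replaced by $(D+2)/4$.
\end{theorem}
\begin{proof}
A bin of $\OPT(\sigma)$ holds at most $D$ vectors that have a heavy coordinate, and at
most $D/2$ if all of them are huge. Add the bounds of Lemma~\ref{lem:pair} and
Lemma~\ref{lem:light}(b).
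\end{proof}

\section{A Strategy with Linear Advice}\label{sec:linear}

Theorem~\ref{thm:noadvice} shows that only the large vectors keep $A_0$ from
reaching $D/4+O(\sqrt{D})$. We now use advice to pack the large and small vectors at
a cost that depends only on the number of coordinates that the huge vectors leave
free. The oracle first splits the optimal bins into sets with finite descriptions. It
then rearranges the large vectors so that their bins can be identified online.

\subsection{Splitting Bins into Patterns}

Let $M=\lceil D/\tau_0\rceil$. The entries of the vectors in a feasible set sum to at
most $D$, so the set contains at most $M$ vectors that are not tiny.

Let $X$ be a set in which each coordinate is heavy for at most one vector. Define
$$\room_k(X)=
\begin{cases}
1-v_k & \mbox{if $k$ is heavy for $v\in X$,}\\
1 & \mbox{if $k$ is heavy for no vector of $X$.}
\end{cases}$$
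The {\em light load\/} of $X$ in coordinate $k$ is the sum of those entries $v_k$,
$v\in X$, that are at most $1/2$. The set is feasible exactly when its light load is
at most $\room_k(X)$ for every $k$. We call it {\em loose\/} if its light load is at
most $\big(1-\frac{1}{2M}\big)\room_k(X)$ for every~$k$.

Repacking bins to create slack before rounding is an idea that
Bansal~{\em et~al}.~\cite{BEK} use for the offline problem. We measure the slack
relative to the room, which may be arbitrarily small.

\begin{lemma}\label{lem:split}
Let $X$ be a feasible set of at most $M$ vectors whose load exceeds $1/2$ in at most
$f$ coordinates. Then $X$ can be partitioned into at most $\sqrt{2f}+1$ loose sets.
\end{lemma}
\begin{proof}
A single vector is loose, so assume that $|X|\geq2$. For each coordinate with load
above $1/2$, join by an edge two vectors of $X$ that have the largest entries in this
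coordinate. The resulting graph has at most $f$ edges. In a coloring with the minimum
number $\chi$ of colors, any two color classes are joined by an edge. Hence
$\binom{\chi}{2}\leq f$ and $\chi\leq\sqrt{2f}+1$.

We show that every color class $P$ is loose. The condition is clear in a coordinate
where $X$ has load at most $1/2$. In any other coordinate $k$, let
$a_1\geq a_2\geq\cdots$ be the entries of the vectors of $X$, where the first two
belong to the ends of the edge. Put $\rho=\sum_{i\geq2}a_i$. Then $\rho\leq1-a_1$ and
$a_2\geq\rho/M$, so
\begin{align}\label{eqn:rest}
\rho-a_2\leq(1-1/M)(1-a_1).
\end{align}
The class $P$ omits at least one of the first two vectors. There are three cases.
\begin{description}
\item If $a_1\leq1/2$, then $\room_k(P)=1$. By~(\ref{eqn:rest}), the load of $P$ is at
most $a_1+\rho-a_2\leq1-(1-a_1)/M\leq1-1/(2M)$.
\item If $a_1>1/2$ and $P$ omits the first vector, then $\room_k(P)=1$ and the load of
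$P$ is at most $\rho<1/2$.
\item If $a_1>1/2$ and $P$ contains the first vector, then $\room_k(P)=1-a_1$. The light
load of $P$ is at most $\rho-a_2$, and~(\ref{eqn:rest}) applies.
\end{description}
In each case, $P$ satisfies the condition in coordinate~$k$.
\end{proof}

Let $K=2M^2$. A {\em pattern\/} is a matrix $\pi$ with $r$ rows, $1\leq r\leq M$, and
$D$ columns, whose entries belong to $\{0,1/K,2/K,\ldots,1\}\cup\{*\}$. Each column
contains at most one star, and its numerical entries sum to at most one. A tuple
$X=(v^1,\ldots,v^r)$ of vectors {\em matches\/} $\pi$ if, for all $i$ and $k$, we have
$\pi_{ik}=*$ exactly when $k$ is heavy for $v^i$, and
\begin{align}\label{eqn:match}
v^i_k\leq\pi_{ik}\cdot\room_k(X)\qquad\mbox{whenever $\pi_{ik}\neq*$.}
\end{align}

\begin{lemma}\label{lem:pattern}
Patterns have the following properties.
\begin{description}
\item[\rm(a)] A tuple that matches a pattern is feasible.
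\item[\rm(b)] A nonempty loose set of at most $M$ vectors, taken in any order, matches
some pattern.
\item[\rm(c)] If $X$ matches $\pi$, then every nonempty subtuple of $X$ matches the
pattern formed by the corresponding rows of~$\pi$.
\end{description}
\end{lemma}
\begin{proof}
For~(a), summing~(\ref{eqn:match}) over a column bounds the light load by the room.

For~(b), put stars at the heavy entries. At every other entry, round
$v^i_k/\room_k(X)$ up to a multiple of $1/K$. If the room is zero, then $v^i_k=0$ and
we use zero. The numerical entries of a column sum to at most $1-1/(2M)+M/K=1$.

For~(c), observe that deleting vectors cannot decrease the room in any coordinate.
\end{proof}

A {\em label\/} is a pair $(\pi,i)$ of a pattern and the index of one of its rows.
There are at most $M^2(K+2)^{MD}$ labels, so they have a fixed-length encoding with
$O(MD\log M)=O(D^2\log^2D)$ bits.

\subsection{Sorting the Large Vectors}

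If a pattern has no stars, then vectors in the same row of different matching tuples
are interchangeable, as in the one-dimensional strategy of~\cite{RRS}. This fails for
large vectors, because the room differs between tuples. However, if we take from each
row the vector that leaves the most room, we again obtain a tuple that matches the
pattern. In the language of constraint satisfaction, the matching tuples form a
max-closed relation~\cite{JC}. We use this property to build a sorted packing.

For large vectors $u$ and $v$ with the same heavy coordinate $k$, write $u\prec v$ if
$u_k<v_k$, or if $u_k=v_k$ and $u$ arrives before $v$. This is a linear order, and a
strategy can compare two vectors as soon as both have arrived.

\begin{lemma}\label{lem:sort}
Let $X_1,\ldots,X_s$ be disjoint loose sets of large vectors. Their union has a packing
into at most $\sum_{t=1}^sH(|X_t|)$ bins with the following structure. For each pattern
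$\pi$ there is a list, possibly empty, of bins $B_{\pi,1},B_{\pi,2},\ldots$, and every
bin occurs in exactly one list. Each $B_{\pi,j}$ is a tuple that matches $\pi$. For each
row $i$ of $\pi$, the vectors in row $i$ of $B_{\pi,1},B_{\pi,2},\ldots$ increase with
respect to~$\prec$.
\end{lemma}
\begin{proof}
We only need patterns with exactly one star in each row. For every such pattern we keep
a {\em pool\/} of tuples that match it. Initially, we order each nonempty $X_t$ and put
it in the pool of one pattern that it matches, using Lemma~\ref{lem:pattern}(b).

We process the patterns in order of decreasing number of rows. Let $\pi$ be the current
pattern, and let it have $r$ rows. While its pool is nonempty, we do the following.
\begin{enumerate}
\item For each row $i$, let $u^i$ be the $\prec$-least vector that occurs in row $i$ of a
tuple in the pool. This is well defined, because all these vectors are heavy in the
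coordinate where row $i$ has its star.
\item Append $U=(u^1,\ldots,u^r)$ to the list of bins for $\pi$.
\item Remove from the pool every tuple that supplied a vector to $U$. If such a tuple
has other vectors left, put the subtuple of these vectors into the pool of the pattern
formed by their rows.
\end{enumerate}
The last step is justified by Lemma~\ref{lem:pattern}(c). The receiving pattern has
fewer than $r$ rows and is processed later, so every vector is eventually packed exactly
once. The pool of $\pi$ only shrinks while $\pi$ is processed. The successive minima in
each row therefore increase, as required.

To see that $U$ matches $\pi$, consider any tuple $X$ in the pool at Step~1. For every
coordinate $k$, we have
$$\room_k(U)\geq\room_k(X).$$
Indeed, both sides equal one if column $k$ has no star. If it has a star in row $i$, then
$u^i$ was chosen to have the smallest entry in coordinate~$k$. Now let $\pi_{ik}$ be any
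numerical entry, and let $X$ be the tuple that supplied $u^i$. Then
$$u^i_k\leq\pi_{ik}\cdot\room_k(X)\leq\pi_{ik}\cdot\room_k(U).$$
Thus $U$ matches $\pi$, and it is feasible by Lemma~\ref{lem:pattern}(a).

It remains to count the bins. Charge $1/r$ to each vector of $U$, so that the total
charge equals the number of bins. A tuple that supplies $g$ vectors to $U$ shrinks from
$r$ to $r-g$ vectors, and the vectors that it supplies are charged
$$\frac{g}{r}\leq H(r)-H(r-g).$$
Over the successive remainders of $X_t$, these bounds sum to $H(|X_t|)$.
\end{proof}

In this packing, the vector in row $i$ of $B_{\pi,j}$ has rank $j$ among all vectors in
row $i$ of the bins for~$\pi$. Writing the rank explicitly could take $\log n$ bits. We
avoid this by the familiar encoding of the shape of a binary search tree, or equivalently
of a Cartesian tree~\cite{Vui}.

\begin{lemma}\label{lem:rank}
Suppose that $t\geq1$ distinct elements of a linear order arrive online, and that any two
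can be compared once both have arrived. A self-delimiting advice string of $2t$ bits, read
at the first arrival, lets a strategy determine the rank of each element among all $t$
elements at the moment it arrives.
\end{lemma}
\begin{proof}
The oracle inserts the elements, in order of arrival, into a binary search tree without
rebalancing. It lists the nodes in preorder and writes two bits for each, saying whether
the node has a left child and whether it has a right child. These bits determine the shape
of the tree, including where its description ends.

The strategy performs the same insertions online. Elements never move, so it learns at
once which node of the final tree holds the new element. The place of this node in the
inorder traversal of the final tree is the required rank.
\end{proof}

\subsection{The Strategy}

The oracle fixes $\OPT(\sigma)$. In each optimal bin, it applies Lemma~\ref{lem:split}
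once to the set of small vectors and once to the set of large vectors. It orders each
resulting loose set of small vectors and chooses a pattern $\pi$ that the set matches. The
$i$th vector of the set gets the label $(\pi,i)$. The oracle then applies
Lemma~\ref{lem:sort} to the loose sets of large vectors from all optimal bins together. The
vector in row $i$ of $B_{\pi,j}$ gets the label~$(\pi,i)$.

Our strategy $A_1$ uses separate bins for the four groups of vectors. It handles an
arriving vector $v$ in the following way.
\begin{description}
\item If $v$ is tiny, use the strategy of Lemma~\ref{lem:light}(a).
\item If $v$ is small, read its label $(\pi,i)$. If $v$ is the $j$th vector to arrive with
this label, put it in the bin named $(\pi,j)$.
\item If $v$ is large, read its label $(\pi,i)$. If this label has not occurred before, also
read the string of Lemma~\ref{lem:rank} for the vectors with this label, ordered by $\prec$.
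Compute the rank $j$ of $v$ among these vectors, and put $v$ in the bin named $(\pi,j)$.
\item If $v$ is huge, use {\sc Pair}.
\end{description}
A named bin is opened when it is first needed. The oracle writes the labels and the tree
descriptions in the order in which $A_1$ reads them.

\begin{theorem}\label{thm:linear}
There is an absolute constant $C$ such that, for every $D\geq2$ and every sequence $\sigma$
of $n$ vectors, the strategy $A_1$ reads $O(nD^2\log^2D)$ bits of advice and produces a
packing with
$$|A_1(\sigma)|\leq\Big(\frac{D}{4}+C\Big)|\OPT(\sigma)|.$$
\end{theorem}
\begin{proof}
The advice consists of at most $n$ labels and at most $2n$ bits of tree descriptions, which
gives the stated length.

The patterns of the small vectors have no stars. Hence a small vector with label $(\pi,i)$
is bounded in every coordinate by row $i$ of $\pi$. The bin $(\pi,j)$ receives at most one
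vector for each row, so it is feasible. Moreover, the number of bins used for $\pi$ equals
the number of loose sets to which the oracle assigned~$\pi$. On the large vectors, $A_1$
reproduces the packing of Lemma~\ref{lem:sort}. All bins of $A_1(\sigma)$ are therefore
feasible.

For a bin $B$ of $\OPT(\sigma)$, let $h_B$ be its number of huge vectors, and put
$f_B=D-2h_B\geq0$. At least $2h_B$ coordinates are heavy for these vectors. In each such
coordinate, the remaining vectors of $B$ have load less than $1/2$. Consequently, $B$
contains at most $f_B$ large vectors, and Lemma~\ref{lem:split} applies with $f=f_B$ to both
its small and its large vectors. The small vectors of $B$ thus account for at most
$\sqrt{2f_B}+1$ bins. Its large vectors contribute at most $(\sqrt{2f_B}+1)H(f_B)$ to the
bound of Lemma~\ref{lem:sort}.

The tiny vectors use at most $96|\OPT(\sigma)|$ bins. By Lemma~\ref{lem:pair}, the huge
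vectors use at most $\sum_B(h_B+1)/2$ bins. Since $h_B/2=(D-f_B)/4$, we obtain
\begin{align}
|A_1(\sigma)|\leq\sum_{B\in\OPT(\sigma)}
\Big(\frac{D}{4}+97+\big(\sqrt{2f_B}+1\big)\big(1+H(f_B)\big)-\frac{f_B}{4}\Big).
\end{align}
The theorem follows with
$$C=97+\sup_{f=0,1,2,\ldots}\Big(\big(\sqrt{2f}+1\big)\big(1+H(f)\big)-\frac{f}{4}\Big).$$
The supremum does not depend on $D$, and it is finite because $H(f)=O(\log f)$.
\end{proof}

\section{Combining the Results}\label{sec:combined}

A strategy can reproduce an optimal packing if it is told $n$ and the number of the bin of
each vector. This takes $O(n\log n)$ bits. Together with Theorems~\ref{thm:lower},
\ref{thm:noadvice} and~\ref{thm:linear}, it gives the following bounds.

\begin{corollary}\label{cor:all}
Fix $D\geq2$, and let $C$ be the absolute constant of Theorem~\ref{thm:linear}. The advice
complexity of achieving competitive ratio $R$ is
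$$
\left\{
\begin{array}{ll}
\Theta(n\log n) & \mbox{for $1\leq R<\lfloor D/2\rfloor/2$,}\\[0.5ex]
O(n) & \mbox{for $R\geq D/4+C$,}\\[0.5ex]
0 & \mbox{for $R\geq(D+1)/2+196\sqrt{D}$,}
\end{array}
\right.
$$
where the implied constants may depend on $D$ and~$R$. In particular, the infimum of the
ratios achievable with $O(n)$ bits lies between $(D-1)/4$ and $D/4+C$. The same holds with
$o(n\log n)$ bits.
\end{corollary}

For $D\leq5$, the first range is empty, and the lower bound $(D-1)/4$ holds because no ratio
is below one. If the input is restricted to contain no vector with exactly one entry above
$1/2$, then Theorems~\ref{thm:lower} and~\ref{thm:noadvice} also show that the best ratio
without any advice is $D/4+O(\sqrt{D})$.

\section{Conclusions}\label{sec:conc}

With linear advice, the best competitive ratio for online $D$-dimensional vector packing is
$D/4+O(1)$. Further advice improves it by at most an additive constant until the number of
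bits reaches order $n\log n$. Without advice, the ratio $D/2+O(\sqrt{D})$ is attainable, so
{\sc FirstFit} loses a factor of at least $2-o(1)$ against the best online strategy as $D$
grows.

We have not determined the leading constant for general inputs without advice, or with
sublinear advice. Our bounds place it between $1/4$ and $1/2$. By
Theorem~\ref{thm:noadvice}, it would be $1/4$ if sequences consisting only of large vectors
admitted ratio $o(D)$ without advice. It also remains open whether the number of advice bits
per vector in Theorem~\ref{thm:linear} can be made independent of~$D$.

\end{document}
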